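# $r$-Robustness and $(r,s)$-Robustness of Circulant and Lattice Digraphs with Arbitrary Offsets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Resilient consensus algorithms require networks with certified $r$- or $(r,s)$-robustness. The circulant digraph with offsets $1,\dots,k$ is known to be $\lceil k/2\rceil$-robust. We prove the same bound for *every* set of $k$ positive offsets, provided that all prime factors of the number of nodes exceed $2^W$, where $W$ is the largest offset. More generally, consider any finite offset set on a $d$-dimensional torus whose side length has only sufficiently large prime factors. We show that a half-space count determines the robustness within a factor $2d$. The factor is $2$ for circulants and for undirected graphs, and this is best possible. For circulant digraphs of any order, a divisibility count determines the robustness within a logarithmic factor.

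## I. Introduction

Consensus in the presence of misbehaving agents depends on the topology of the communication network. The notions of $r$-robustness and $(r,s)$-robustness were introduced in [1], [2] to describe when the W-MSR algorithm succeeds, and they now underlie many resilient algorithms (see the survey [3]). Deciding $r$-robustness is coNP-complete [4], so exact methods such as the integer programs of [5] are not expected to scale.

One response has been to find classes of graphs whose robustness is known in advance. Undirected line and ring graphs were treated in [4], and particular lattice formations in [6]. In [7], Usevitch and Panagou showed that the circulant digraph with offsets $1,\dots,k$ is $\lceil k/2\rceil$-robust at every size, and they proposed searching for further classes. These graphs were later used for leader-follower consensus [8], [9]. Another response has been to bound robustness through the isoperimetric constant or the algebraic connectivity [10]. Both quantities tend to zero when a fixed connection pattern is used on a growing ring or torus.

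To our knowledge, no earlier result says how robust an *arbitrary* translation-invariant pattern is at large scale. This paper addresses that question. Let $A\subset\mathbb Z^d\setminus\{0\}$ be a set of $k$ offsets of length at most $W$. We define a half-space count $h(A)$. For $d=1$, it is the larger of the number of positive offsets and the number of negative offsets. Our results are as follows.

1. The torus of side $n$ with offsets $A$ is $\lceil h/2\rceil$-robust, unless $n$ is a multiple of one of finitely many integers greater than $1$ determined by $A$ (Theorem 1). For $d=1$ these integers are at most $2^W$.
2. For large $n$ the robustness is at most $dh$. It is at most $h$ for circulants and for undirected graphs, and there both $\lceil h/2\rceil$ and $h$ occur (Theorems 2 and 3).
3. The robustness of every Cayley digraph of a finite abelian group is determined within a logarithmic factor by the way its offsets meet subgroups (Theorem 4).
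4. If $k/\log W\to\infty$, then almost every $k$-subset of $\{1,\dots,W\}$ gives robustness at least $(\frac12-o(1))k$ for all $n>W$ simultaneously (Theorem 5).

The main step is to show that any pair of sets witnessing low robustness extends to a pair of bounded period. Related periodicity phenomena are known. For positive offsets and two sets that partition the nodes, the statement reduces to the elementary bound on the period of a threshold recurrence with finite memory; such recurrences are studied in [11]. Periodicity has also been studied for majority automata with interval neighborhoods [12] and for perfect colorings [13], [14]. Here the offsets are arbitrary, and the two sets need not cover the nodes. We also use the half-space criterion for threshold growth from [15], [16], in a form proved below.

Section II gives notation, and Section III contains the results and proofs. Section IV discusses examples and limitations. Section V concludes.

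## II. Notation, Circulant Graphs, and Cohesive Sets

### A. Graph Theory Notation

Let $\Gamma$ be a finite abelian group, and let $A\subset\Gamma\setminus\{0\}$ be a set of $k\ge1$ *offsets*. The Cayley digraph $C(\Gamma,A)$ has node set $\Gamma$ and edges $(x,x+a)$ for $a\in A$. The in-neighbor set of $x$ is $K_x=x-A$.

For a finite nonempty set $A\subset\mathbb Z^d\setminus\{0\}$, we write $C_n^d(A)=C(\mathbb Z_n^d,A)$. This notation always assumes that the elements of $A\cup\{0\}$ are distinct modulo $n$. The case $d=1$ is the *circulant digraph* $C_n(A)$. The graph is undirected when $A=-A$.

We write $|x|$ for the Euclidean norm and $W=\max_{a\in A}|a|$. A subset of $\mathbb Z^d$ is *$n$-periodic* if it is invariant under $n\mathbb Z^d$. We identify subsets of $\mathbb Z_n^d$ with their $n$-periodic lifts.

**Definition 1.** For nonzero $u\in\mathbb R^d$, let $\kappa(u)=|\{a\in A:u\cdot a>0\}|$. Define
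$$h(A)=\max_{|v|=1}\ \min_{|u|=1,\ u\cdot v\ge0}\kappa(u).$$

For $d=1$ we have $h=\max\{\kappa(1),\kappa(-1)\}\ge k/2$, and $h=k$ when all offsets are positive. If $A=-A$, then $h=\min_u\kappa(u)$. This is half the least number of offsets lying off a hyperplane through the origin.

### B. Robustness and Cohesive Sets

For a set $S$ of nodes, let $\mathcal X_S^r=\{x\in S:|K_x\setminus S|\ge r\}$.

**Definition 2** ([2]). A digraph is *$r$-robust* if $\mathcal X_{S_1}^r\cup\mathcal X_{S_2}^r\ne\emptyset$ for all nonempty disjoint sets $S_1,S_2$. It is *$(r,s)$-robust* if every such pair satisfies $\mathcal X_{S_1}^r=S_1$, or $\mathcal X_{S_2}^r=S_2$, or $|\mathcal X_{S_1}^r|+|\mathcal X_{S_2}^r|\ge s$.

**Definition 3.** A subset $S$ of $\Gamma$ or $\mathbb Z^d$ is *$t$-cohesive* if $|K_x\setminus S|\le t$ for all $x\in S$. A *$(t_1,t_2)$-split* is a pair of nonempty disjoint sets $S_1,S_2$ in which $S_i$ is $t_i$-cohesive.

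Let $\rho(\mathcal D)$ be the largest $r$ for which $\mathcal D$ is $r$-robust. Equivalently, $\rho(\mathcal D)$ is the least $t$ for which a $(t,t)$-split exists. Let $\tau(\mathcal D)$ be the least value of $t_1+t_2$ over all splits. Then
$$\rho(\mathcal D)\ge\lceil\tau(\mathcal D)/2\rceil. \tag{1}$$

**Lemma 1.** Translates and unions of $t$-cohesive sets are $t$-cohesive. The intersection of a $t_1$-cohesive set and a $t_2$-cohesive set is $(t_1+t_2)$-cohesive.

*Proof.* Translations are automorphisms. An in-neighbor outside a union lies outside each of its members. An in-neighbor outside an intersection lies outside at least one of the two sets. ∎

### C. The W-MSR Algorithm

Under W-MSR with parameter $F$, a normal agent discards the $F$ largest received values above its own, or all of them if there are fewer. It treats values below its own in the same way. It then takes a convex combination of its own value and the remaining ones, with weights bounded away from zero.

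By [2], $(2F+1)$-robustness guarantees resilient consensus when each normal agent has at most $F$ malicious in-neighbors. When there are at most $F$ malicious agents in total, $(F+1,F+1)$-robustness is necessary and sufficient.

## III. Robustness of Circulant and Lattice Digraphs

### A. Overlapping Neighborhoods

We first isolate the mechanism behind the result of [7]. The proof there is written for pairs that cover all nodes, and the version below covers arbitrary pairs. A similar inequality for perfect colorings appears in [13].

**Lemma 2.** Let $A_0=A\cup\{0\}\subset\mathbb Z_n$, and let $b$ be coprime to $n$. Then $\tau(C_n(A))\ge|A_0\cap(A_0+b)|$. In particular, $\tau(C_n(1,\dots,k))\ge k$ for all $n>k$.

*Proof.* Take a $(t_1,t_2)$-split. Translate $S_2$ repeatedly by $b$, stopping just before it first meets $S_1$. Then some $x\in S_1$ has $x-b\in S_2$.

At most $t_1$ points of $x-A_0$ lie outside $S_1$, and at most $t_2$ points of $x-b-A_0$ lie outside $S_2$. Every point common to these two sets lies outside $S_1$ or outside $S_2$. Hence there are at most $t_1+t_2$ common points. ∎

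For general offsets, two neighborhoods may share at most one node, so a different argument is needed.

### B. $r$-Robustness for Arbitrary Offsets

The following lemma says that a sufficiently cohesive periodic set has no large holes. It is a form of the threshold growth criterion of [15], [16].

**Lemma 3.** There is a finite set $B\subset\mathbb Z^d$, depending only on $A$, with the following property. For every $n$ and every $t<h(A)$, each nonempty $n$-periodic $t$-cohesive set $T$ meets $B$. For $d=1$ one can take $B=\{1,\dots,W\}$.

*Proof.* First let $d=1$, and suppose that $T$ misses $\{1,\dots,W\}$. If $h=\kappa(1)$, let $x$ be the least element of $T$ greater than $W$. Each positive offset $a$ satisfies $1\le x-a<x$, so $x-a\notin T$. This contradicts $t<h$. If $h=\kappa(-1)$, use the greatest element of $T$ below $1$ and the negative offsets.

For general $d$, let $v$ attain the maximum in Definition 1. There is an $\varepsilon>0$ such that
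$$|u|=1,\quad u\cdot v\ge-\varepsilon\quad\Longrightarrow\quad|\{a\in A:u\cdot a\ge\varepsilon\}|\ge h. \tag{2}$$
Otherwise, counterexamples $u_j$ with $\varepsilon_j\to0$ would have a subsequence converging to a unit vector $u$ with $u\cdot v\ge0$. At least $h$ offsets satisfy $u\cdot a>0$. Far along the subsequence they also satisfy $u_j\cdot a\ge\varepsilon_j$, a contradiction.

For $\lambda\ge0$, let $Q_\lambda$ be the closed ball with center $\lambda v$ and radius $R_\lambda=W^2/\varepsilon+\varepsilon\lambda$. Put $B=Q_0\cap\mathbb Z^d$, and suppose that $T$ misses $B$.

Since $T$ is periodic and the radii are unbounded, some $Q_\lambda$ meets $T$. A bounded range of $\lambda$ involves only finitely many lattice points, so there is a least such $\lambda$, and it is positive. Choose $x\in T\cap Q_\lambda$.

The function $\lambda'\mapsto|x-\lambda'v|-R_{\lambda'}$ is positive on $[0,\lambda)$ and vanishes at $\lambda$. Its derivative at $\lambda$ is therefore nonpositive. In terms of the unit vector $u=(x-\lambda v)/R_\lambda$, this says $u\cdot v\ge-\varepsilon$. By (2), at least $h$ offsets $a$ satisfy
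$$|x-a-\lambda v|^2\le R_\lambda^2-2R_\lambda\varepsilon+W^2<R_\lambda^2 .$$
Each such point $x-a$ is interior to $Q_\lambda$. It thus belongs to $Q_{\lambda'}$ for some $\lambda'<\lambda$, and so it lies outside $T$. This contradicts $t<h$. ∎

We now prove the main result.

**Theorem 1.** Let $A\subset\mathbb Z^d\setminus\{0\}$ be finite and nonempty. There are an integer $P$ and a set $E\subseteq\{2,\dots,P\}$, depending only on $A$, such that
$$\tau(C_n^d(A))<h(A)\quad\Longleftrightarrow\quad n\text{ is a multiple of an element of }E.$$
In particular, $C_n^d(A)$ is $\lceil h(A)/2\rceil$-robust whenever all prime factors of $n$ exceed $P$. For $d=1$ one can take $P=2^W$.

*Proof.* Take $B$ from Lemma 3 and put $P=2^{|B|}$. Let $E$ consist of those $e\in\{2,\dots,P\}$ for which $\mathbb Z^d$ has an $e$-periodic $(t_1,t_2)$-split with $t_1+t_2<h$. Such a split is $n$-periodic whenever $e\mid n$. This proves the implication from right to left.

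Conversely, suppose that $C_n^d(A)$ has a $(t_1,t_2)$-split with $t_1+t_2<h$. Among all splits with these parameters, choose one with $|S_1|+|S_2|$ as large as possible, and lift it to $\mathbb Z^d$. Define
$$H=\{z\in\mathbb Z^d:S_1+z=S_1,\ S_2+z=S_2\}.$$
This is a subgroup containing $n\mathbb Z^d$. It is proper, because $S_1$ is neither empty nor all of $\mathbb Z^d$. We claim that
$$(S_1-x)\cap B=(S_1-y)\cap B\quad\Longrightarrow\quad x-y\in H. \tag{3}$$

Assume the equality on the left, and consider
$$T=(S_1-x)\cap(S_2-y).$$
This set is $n$-periodic, and it is $(t_1+t_2)$-cohesive by Lemma 1. Inside $B$ it agrees with $(S_1-y)\cap(S_2-y)=\emptyset$. Lemma 3 therefore shows that $T$ is empty. Interchanging $x$ and $y$ shows that $(S_1-y)\cap(S_2-x)$ is empty as well.

Put $z=x-y$. We have shown that $S_1\cap(S_2+z)$ and $(S_1+z)\cap S_2$ are empty. Hence the sets
$$S_1\cup(S_1+z)\qquad\text{and}\qquad S_2\cup(S_2+z)$$
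are disjoint. By Lemma 1 they form an $n$-periodic $(t_1,t_2)$-split. Maximality gives $S_i+z\subseteq S_i$ for $i=1,2$. Equality follows because both sets have the same size modulo $n$. This proves (3).

By (3), representatives of different cosets of $H$ determine different subsets of $B$. Thus $2\le|\mathbb Z^d/H|\le P$. Let $e$ be the exponent of $\mathbb Z^d/H$. Then $2\le e\le P$ and $e\mid n$, and both $S_1$ and $S_2$ are $e$-periodic. Hence $e\in E$.

The assertion on robustness follows from (1). ∎

We call $n$ *exceptional* for $A$ if it is a multiple of an element of $E$. Only finitely many primes are exceptional, and the non-exceptional integers have positive density.

**Corollary 1.** Let $A$ be any set of $k$ integers in $\{1,\dots,W\}$. If $n>1$ and all prime factors of $n$ exceed $2^W$, then $C_n(A)$ is $\lceil k/2\rceil$-robust.

*Proof.* Here $h(A)=k$. ∎

### C. Upper Bounds and Sharpness

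**Theorem 2.** For all sufficiently large $n$, we have $\rho(C_n^d(A))\le d\,h(A)$. If $A=-A$, the bound improves to $h(A)$. For $d=1$ it suffices that $n\ge4W$.

*Proof.* Let $\sigma=\min_{u\ne0}\max\{\kappa(u),\kappa(-u)\}$. We first show that $\rho\le\sigma$.

The vectors having the same signs on $A$ as a given minimizer form an open subset of a nonzero rational subspace. The minimum is therefore attained at a primitive integer vector $w$. Put $M=\max_a|w\cdot a|$, and let $n\ge\max\{2,4M\}$.

Divide $\mathbb Z_n$ into two nonempty arcs of length at least $2M$. Take their preimages under the surjection $x\mapsto w\cdot x$. An offset with $w\cdot a>0$ can lead out of an arc only from its first $M$ positions. An offset with $w\cdot a<0$ can do so only from its last $M$ positions. Both preimages are thus $\sigma$-cohesive.

If $d=1$ or $A=-A$, then $\sigma=h$ by definition. In general, let $Z=\{u:|u|=1,\ \kappa(u)\le h\}$. This set is compact, and it meets every closed hemisphere by Definition 1. It cannot be strictly separated from the origin, so its convex hull contains $0$.

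By Carathéodory's theorem, a combination of some $u_0,\dots,u_j\in Z$ with positive coefficients vanishes, where $j\le d$. Every offset with $u_0\cdot a<0$ then has $u_i\cdot a>0$ for some $i\ge1$. Therefore $\kappa(-u_0)\le dh$. Since $\kappa(u_0)\le h$, we obtain $\sigma\le dh$. ∎

For circulants and for undirected graphs, every large non-exceptional $n$ thus satisfies
$$\lceil h/2\rceil\le\rho\le h. \tag{4}$$
The upper end is attained by $A=\{\pm1,\dots,\pm\ell\}$, where $h=\ell$ and Lemma 2 gives $\tau\ge2\ell$. The next theorem shows that the lower end is attained too. Its proof adapts the classical covering of $\mathbb R^\ell$ by $\ell+1$ families of separated cubes.

**Theorem 3.** Let $\ell\ge1$ and $L=4\ell+5$. Let $A$ be either $\{1,L,\dots,L^{\ell-1}\}$ or $\{\pm1,\pm L,\dots,\pm L^{\ell-1}\}$, so that $h(A)=\ell$. For every $n\ge L^{2\ell}$,
$$\rho(C_n(A))\le\lceil(\ell+1)/2\rceil .$$
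If in addition $\ell$ is odd and $n$ is non-exceptional, then $\rho(C_n(A))=\lceil h/2\rceil$.

*Proof.* Deleting offsets preserves splits, so it suffices to treat the symmetric set. The surjection
$$\varphi:\mathbb Z^\ell\to\mathbb Z_n,\qquad\varphi(x)=\sum_iL^{i-1}x_i,$$
sends the vectors $\pm e_i$ to the offsets. We construct a split of $\mathbb Z^\ell$, with offsets $\pm e_i$, that is invariant under $\ker\varphi$.

Write $n=NL^\ell+c$ with $0\le c<L^\ell\le N$. Let $G$ be the matrix with columns
$$g_i=Le_i-e_{i+1}\quad(i<\ell),\qquad g_\ell=Le_\ell+(c/N)e_1 .$$
Modulo $g_1,\dots,g_{\ell-1}$, each integer vector $x$ equals $(\sum_iL^{i-1}x_i)e_1$. Hence $\ker\varphi$ is generated by $g_1,\dots,g_{\ell-1},Ng_\ell$, and it is contained in $G\mathbb Z^\ell$. Each row of $G-LI$ has absolute sum at most $1$, so
$$(L-1)\|y\|_\infty\le\|Gy\|_\infty\le(L+1)\|y\|_\infty. \tag{5}$$

Put $\gamma=1/(2\ell+2)$ and $R=(L+1)(\frac12-\gamma)$. For $j=0,\dots,\ell$, let $U_j$ be the union over $z\in\mathbb Z^\ell$ of the cubes
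$$\{x\in\mathbb Z^\ell:\|x-G(z+2\gamma j\mathbf 1)\|_\infty\le R\}.$$
Let $V_j=\mathbb Z^\ell\setminus U_j$. These sets are invariant under $\ker\varphi$ and have three properties.

*The intersection $V_0\cap\dots\cap V_\ell$ is empty.* Given $x$, put $y=G^{-1}x$. For each coordinate $i$, at most one $j$ places $y_i-2\gamma j$ at distance less than $\gamma$ from $\mathbb Z+\frac12$. Some $j$ does this for no coordinate. Then $\|y-z-2\gamma j\mathbf 1\|_\infty\le\frac12-\gamma$ for some integer vector $z$, and (5) gives $x\in U_j$.

*Each $V_j$ is $1$-cohesive.* By (5), distinct cubes of $U_j$ are at sup-distance at least
$$L-1-2R=\frac{L+1}{\ell+1}-2>2.$$
Thus the neighbors of a point meet at most one of these cubes. A point outside an axis-parallel cube has at most one neighbor in it.

*Any $\ell$ of the sets $V_j$ have a common point.* We argue by induction. Let $Y$ be a nonempty intersection of $q<\ell$ of them, with $Y=\mathbb Z^\ell$ if $q=0$. Then $Y$ is $q$-cohesive. Suppose that $Y\subseteq U_j$. Choose a cube of $U_j$ meeting $Y$, and a point $x$ of $Y$ in that cube with least coordinate sum. By minimality and the separation of the cubes, all $\ell$ points $x-e_i$ lie outside $Y$. This contradiction shows that $Y$ meets $V_j$.

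Now let $t=\lceil(\ell+1)/2\rceil$. By these properties and Lemma 1, the sets $V_0\cap\dots\cap V_{t-1}$ and $V_t\cap\dots\cap V_\ell$ form a $(t,t)$-split. Their images under $\varphi$ form a $(t,t)$-split of $C_n(A)$. The last assertion follows from Theorem 1. ∎

### D. Bounds for Every Network Size

Subgroups are one source of exceptional sizes. Define
$$m=\min\{|A\setminus H|:H\text{ is a proper subgroup of }\Gamma\}.$$
For $\Gamma=\mathbb Z_n$, this is the minimum, over primes $q\mid n$, of the number of offsets not divisible by $q$. Up to a logarithmic factor, subgroups are the only obstruction to robustness.

**Theorem 4.**

(i) For every finite abelian group $\Gamma$ and every offset set $A$,
$$\frac{m}{1+\log_2|\Gamma|}\le\rho(C(\Gamma,A))\le m.$$

(ii) Let $A\subset\mathbb Z\setminus\{0\}$ and $\Gamma=\mathbb Z_n$, and put $\mu=\min\{m,h(A)\}$. Then
$$\rho(C_n(A))\ge\frac{\mu}{1+\log_2W}.$$
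If $n\ge4W$, then also $\rho(C_n(A))\le\mu$.

*Proof.* Two cosets of a subgroup attaining $m$ form an $(m,m)$-split. Together with Theorem 2, this proves the upper bounds.

For the lower bounds we may assume $m\ge1$. Then $A$ generates $\Gamma$, so $t=\rho$ satisfies $1\le t\le m$. Take a $(t,t)$-split with $|S_1|\le|\Gamma|/2$.

We claim that every nonempty $c$-cohesive set $T\subseteq S_1$ contains a nonempty $(c+t)$-cohesive set of size at most $(c/m)|T|$.

Put $\partial_a=\{x\in T:x-a\notin T\}$. Since $\sum_a|\partial_a|\le c|T|$, fewer than $m$ offsets have $|\partial_a|>(c/m)|T|$. By the definition of $m$, the set $A'$ of remaining offsets generates $\Gamma$.

The set $Y=\{y:T\cap(S_2+y)=\emptyset\}$ contains $0$ and is not all of $\Gamma$. Hence there are $y\in Y$ and $a\in A'$ with $y+a\notin Y$. The set $T'=T\cap(S_2+y+a)$ is nonempty and $(c+t)$-cohesive. If $x\in T'$, then $x-a\in S_2+y$, so $x-a\notin T$. Thus $T'\subseteq\partial_a$, which proves the claim.

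Starting from $T_1=S_1$, the claim gives nonempty $jt$-cohesive sets $T_j$. Whenever $jt\le m$, they satisfy
$$|T_j|\le\frac{|\Gamma|}{2}\prod_{i=1}^{j-1}\frac{it}{m}\le\frac{|\Gamma|}{2}\prod_{i=1}^{j-1}\frac ij\le2^{-j}|\Gamma|. \tag{6}$$
The last step is the arithmetic-geometric mean inequality.

For (i), take $j=\lfloor m/t\rfloor$. Then $2^j\le|\Gamma|$ by (6), so $m/t<1+\log_2|\Gamma|$.

For (ii), we may assume $t<\mu$. Take $j=\lceil\mu/t\rceil-1\ge1$, so that $jt<\mu$. Lemma 3, applied to translates of $T_j$, shows that $T_j$ meets every interval of $W$ consecutive integers. Hence $|T_j|\ge n/W$, and (6) gives $2^j\le W$. Therefore $\mu/t\le j+1\le1+\log_2W$. ∎

When positive offsets are well distributed, nearly the full bound of Corollary 1 holds at every size. For $A\subseteq\{1,\dots,W\}$, put
$$\eta(A)=\max_{\xi\in[0,1]}\left|\frac1k\sum_{a\in A}e^{2\pi ia\xi}-\frac1W\sum_{a=1}^We^{2\pi ia\xi}\right|.$$
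In this definition and the next theorem, $W$ need not belong to $A$.

**Theorem 5.** For every $k$-element set $A\subseteq\{1,\dots,W\}$ and every $n>W$,
$$\rho(C_n(A))\ge\left(\tfrac12-3\eta(A)^{2/3}\right)k.$$
If $A$ is a uniformly random $k$-subset and $\varepsilon>0$, then
$$\Pr[\eta(A)>\varepsilon]\le4\lceil4\pi W/\varepsilon\rceil e^{-k\varepsilon^2/16}.$$

*Proof.* If $\eta=0$, then $A=\{1,\dots,W\}$ and Lemma 2 applies. Otherwise put $\delta=\eta^{2/3}$, so that $\eta^2/\delta^2=\delta$. Suppose that there is a $(t,t)$-split with $\theta=t/k<\frac12-3\delta$.

Fix $S\in\{S_1,S_2\}$. Let $f(x)$ be the fraction of $x-A$ lying in $S$, and let $g(x)$ be the fraction of $x-\{1,\dots,W\}$ lying in $S$. Call $x$ *bad* if $|f(x)-g(x)|>\delta$. The set
$$S'=\{x:g(x)\ge1-\theta-\delta\}$$
contains every point of $S$ that is not bad.

Parseval's identity on $\mathbb Z_n$ gives $\sum_x|f(x)-g(x)|^2\le\eta^2|S|$. There are thus at most $\delta|S|<|S|$ bad residues, so $S'$ is nonempty.

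Now lift to $\mathbb Z$ and fix $y\in S'$. On $y-\{1,\dots,W\}$, the function $f-g$ depends only on $S\cap(y-\{2,\dots,2W\})$. Apply Parseval's identity on $\mathbb Z$ to this finite set. It shows that at most $2\delta W$ points of $y-\{1,\dots,W\}$ are bad. Hence at least $(1-\theta-3\delta)W>W/2$ of those points lie in $S'$.

The sets $S_1'$ and $S_2'$ are disjoint, because $1-\theta-\delta>\frac12$. They form a split of $C_n(1,\dots,W)$ with $t_1+t_2<W$. This contradicts Lemma 2.

For the second assertion, the trigonometric polynomial defining $\eta$ is $4\pi W$-Lipschitz. It therefore suffices to bound it by $\varepsilon/2$ at $\lceil4\pi W/\varepsilon\rceil$ equally spaced points. By Hoeffding's inequality [17], the mean of $k$ values in $[-1,1]$ sampled without replacement deviates from its expectation by more than $\lambda$ with probability at most $2e^{-k\lambda^2/2}$. Apply this to the real and imaginary parts with $\lambda=\varepsilon/(2\sqrt2)$, and take a union bound. ∎

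### E. $(r,s)$-Robustness

Theorem 1 bounds the sum $t_1+t_2$, so it also gives $(r,s)$-robustness directly.

**Corollary 2.** Let $r,s\ge1$. If $n$ is non-exceptional for $A$ and $2r+s\le h(A)+2$, then $C_n^d(A)$ is $(r,s)$-robust. For $A=\{1,\dots,k\}$, the conclusion holds for every $n>k$ whenever $2r+s\le k+2$.

*Proof.* Suppose that $S_1,S_2$ violate $(r,s)$-robustness. Each set $S_i\setminus\mathcal X_{S_i}^r$ is then nonempty and $(r-1+|\mathcal X_{S_i}^r|)$-cohesive. Hence
$$\tau\le2(r-1)+(s-1)<h.$$
This contradicts Theorem 1, or Lemma 2 in the case of consecutive offsets. ∎

At non-exceptional sizes, W-MSR therefore tolerates $F$ malicious agents in total when $h\ge3F+1$. It tolerates $F$ malicious in-neighbors per normal agent when $h\ge4F+1$. For consecutive offsets, the first condition improves the requirement $k\ge4F+1$ that follows from [7].

## IV. Examples and Discussion

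*A fixed pattern.* Let $A=\{1,2,4,7,8\}$. By Corollary 1, $C_n(A)$ is $3$-robust for every prime $n\ge257$ and for every product of such primes. For even $n$ we have $m\le2$, so the graph is not $3$-robust. A large number of nodes alone is therefore insufficient.

*Planar patterns.* For an undirected pattern in $\mathbb Z^2$, let $c$ be the largest number of offsets on one line through the origin. Then $h=(k-c)/2$. By (4), the robustness on every torus of sufficiently large prime side lies between $(k-c)/4$ and $(k-c)/2$. No convexity or density assumption on the pattern is needed.

*Positive offsets are asymptotically optimal.* A standard application of the Lovász local lemma [18] gives
$$\rho\le k/2+\lambda,\qquad\lambda=\sqrt{(k/2)\ln(2ek^2)},$$
for every Cayley digraph of degree $k$. Indeed, color the nodes red or blue at random. The number of red in-neighbors of a node differs from $k/2$ by more than $\lambda$ with probability at most $1/(ek^2)$, and each such event depends on fewer than $k^2$ others. So some coloring avoids all these events. It uses both colors if $\lambda<k/2$, and otherwise the bound is trivial. Thus, at its non-exceptional sizes, every set of $k$ positive offsets has robustness $(\frac12+o(1))k$ as $k\to\infty$.

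*Exceptional primes need not come from subgroups.* Take the undirected graph of Theorem 3 with $\ell\ge3$ and prime order $p\ge L^{2\ell}$. Replace each negative offset $a$ by $a+p$. The graph is unchanged, but it now has $k=2\ell$ positive offsets, all smaller than $p$, and $m=k$. Its robustness is at most $\lceil(\ell+1)/2\rceil<k/2$. Hence the hypothesis of Corollary 1 cannot be weakened to "$n$ is a prime greater than $W$".

## V. Conclusion and Future Work

We showed that a half-space count determines the robustness of any fixed translation-invariant pattern at all large non-exceptional sizes. The factor is $2d$ in general, and it is the optimal factor $2$ for circulants and undirected graphs. For abelian Cayley digraphs of arbitrary size, a subgroup count determines the robustness within a logarithmic factor.

Three questions remain open. The first is whether the threshold $2^W$ for prime orders can be made polynomial in $W$. The second is whether the factor $2d$ for directed lattices can be made independent of $d$. The third is whether the logarithm in Theorem 4 can be replaced by a constant.
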